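# Vanishing Covariance Without Identifiability: The Exact Limit of Self-Regulating Excitation for Multisine Inputs with Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-regulating excitation makes the probing amplitude proportional to a power $\beta$ of the largest eigenvalue of the recursive least-squares covariance. For noise-free data and $0<\beta<1$, the amplitude is known to vanish while the estimate converges. This paper determines how far that guarantee extends, for any estimator, when the output of a stable, minimal, $n$th-order plant is measured with i.i.d. zero-mean noise of finite positive variance. For a nominal input made of $\ell<n$ sinusoids, consistent identification is impossible if and only if $\ell\ge n/2$, $\beta>1/2$, and the noise has a density whose square root has $1/(2\beta)$ derivatives in $L^2$. In that case the covariance still tends to zero, but every estimator is inconsistent for almost every plant. In the remaining cases, an estimator that does not know the noise distribution is strongly consistent. For $n/2\le\ell<n$, the largest usable exponent is thus $1/2$ for Gaussian noise and $1$ for uniform noise. Above the Gaussian threshold, the best accuracy obtainable from an infinite record is of order $s^{1+1/(2\beta)}$ for small noise standard deviation $s$.

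***keywords:*** system identification, self-regulating excitation, sensor noise, lower bounds.

## I. Introduction

A probing signal supplies the information that a nominal input lacks, at the price of disturbing the plant. Its amplitude can be reduced on a fixed schedule [1] or in response to tracking and prediction errors [2], [3]. Oveissi and Goel [4] instead make it proportional to $p_k^\beta$, where $p_k$ is the largest eigenvalue of the recursive least-squares (RLS) covariance. For a noise-free plant and $0<\beta<1$, they prove that both the amplitude and the parameter error tend to zero.

The question studied here is which exponents remain usable when the output sensor is noisy. Consistency results under weak excitation, from [5] to the recent [6], concern noise that enters the difference equation as a martingale difference. Sensor noise does not enter in this way. It generally biases RLS, and the usual remedy is to change the estimator [7]. Every estimator is therefore allowed in this paper.

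The starting point is that a noisy regressor can be persistently exciting under an input too poor to determine the plant. This reflects the known gap between the input richness required by equation-error and output-error models [8]. The covariance then counts sensor noise as information and withdraws the probe too early.

For multisine nominal inputs and i.i.d. zero-mean noise of finite variance, this paper gives a necessary and sufficient condition for the resulting loss to be irreparable. The condition holds in the main numerical example of [4] once Gaussian noise of any positive variance is added. Removing one of the two tones in that example restores identifiability. These statements do not contradict the noise-free theorem of [4].

The closest probabilistic work concerns distinguishing an i.i.d. sequence from one known deterministic translate. Building on Kakutani [9], Shepp [10] showed that finite energy is the dividing line for positive densities with finite Fisher information. Chatterji and Mandrekar [11] treated rougher densities. The Hellinger computation in the lower bound below is of this classical type.

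The converse needs more than pairwise distinguishability, because both the plant and the noise law are unknown and the probe may have finite energy. It uses smoothed score functions, an idea from location estimation [12], [13]. Gains from irregular noise are also studied in [14] and, for regression with unknown noise and random covariates, in [15]. The contributions here are the exact criterion, an estimator that attains it without any shape or smoothness assumption on the noise, and the sharp order of the irreducible error.

Section II collects notation and three lemmas, and Section III poses the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Preliminaries

### A. Recursive Identification with Sensor Noise

Let $z=q^{-1}$ be the unit delay, and let all signals vanish for $k<0$. The measured output is
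$$
y_k=Gu_k+e_k,\qquad G=\frac{B(z)}{A(z)}=\frac{b_1z+\dots+b_nz^n}{1+a_1z+\dots+a_nz^n}. \tag{1}
$$
The parameter $\theta=[a_1\cdots a_n\ \,b_1\cdots b_n]^{\rm T}$ lies in the open set $\Theta$ on which $G$ is asymptotically stable and has minimal order $n$. The impulse response is denoted by $g_m$, with $g_m=0$ for $m\le0$. The noise is i.i.d. with law $\mu$, mean zero, and variance $s^2\in(0,\infty)$. Write $e_k=s\tilde e_k$.

Given $P_0\succ0$, the regressor and the RLS covariance are
$$
\phi_k=[-y_{k-1}\cdots-y_{k-n}\ \ u_{k-1}\cdots u_{k-n}]^{\rm T},\qquad
P_k^{-1}=P_0^{-1}+\sum_{i<k}\phi_i\phi_i^{\rm T}.
$$
With $p_k=\lambda_{\max}(P_k)$, the input of [4] is
$$
u_k=\bar u_k+d_k,\qquad d_k=\sigma_kw_k,\qquad \sigma_k=\sigma_0(p_k/p_0)^\beta. \tag{2}
$$
Here $\sigma_0,\beta>0$, and $\bar u$ is deterministic and bounded. The $w_k$ are i.i.d., bounded, independent of the noise, and have mean zero and variance one. The *probing energy* is $E_k=\sum_{i<k}\sigma_i^2$.

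The *record* is $(y_k,w_k)_{k\ge0}$. Its law is $\mathbb P_\theta$, and $\mathcal H_k$ is the $\sigma$-field generated by its entries up to time $k$. An amplitude is *admissible* if it is nonnegative and nonincreasing, $\sigma_0$ is deterministic, and $\sigma_k$ is $\mathcal H_{k-1}$-measurable. The amplitude in (2) is admissible.

For $v\in\mathbb R^{2n}$, define $\alpha(z)=\sum_{i=1}^nv_iz^i$, $\gamma(z)=\sum_{i=1}^nv_{n+i}z^i$, and $R_v=\gamma A-\alpha B$. Then
$$
v^{\rm T}\phi_k=\frac{R_v}{A}u_k-\alpha e_k,\qquad
G_{\theta+v}-G_\theta=\frac{R_v}{A(A+\alpha)}. \tag{3}
$$
If $R_v=0$ with $v\ne0$, then $G=\gamma/\alpha$ has order less than $n$. Hence $v\mapsto R_v$ is a bijection onto the span of $z,\dots,z^{2n}$.

Let $S$ be the $2n\times2n$ matrix whose $m$th row is
$$
[-g_{m-1}\cdots-g_{m-n}\ \ \mathbf 1_{m=1}\cdots\mathbf 1_{m=n}].
$$
Since $(Sv)_m$ is the coefficient of $z^m$ in $R_v/A$, the matrix $S$ is nonsingular, and
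$$
\theta=S^{-1}[g_1\cdots g_{2n}]^{\rm T}. \tag{4}
$$

A *multisine with $\ell$ tones* is $\bar u_k=\sum_{i=1}^\ell\bar a_i\sin(\omega_ik+\varphi_i)$ for $k\ge0$, with $\bar a_i\ne0$ and distinct $\omega_i\in(0,\pi)$. It satisfies $D(z)\bar u_k=0$ for $k\ge2\ell$, where
$$
D(z)=\prod_{i=1}^\ell(1-2z\cos\omega_i+z^2).
$$
By (3), the plants that agree with $G_\theta$ at these frequencies form the set
$$
\mathcal M(\theta)=\{\theta+v\in\Theta: D\text{ divides }R_v\}.
$$
For $\ell<n$, it is an open subset of an affine space of dimension $2(n-\ell)$.

The symbols $c$ and $C$ denote positive, almost surely finite random variables that do not depend on time, on summation indices, or on test vectors. The notations $O(\cdot)$ and $\asymp$ refer to such constants. They are called *uniform* if, with $\theta$ and the law of $\tilde e_k$ fixed, $C$ and $1/c$ are bounded in probability as $s$ ranges over $(0,1]$.

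### B. Martingale and Total Variation Bounds

The next two lemmas are standard and are proved for completeness. For bounds of the second kind, see [16, Ch. V].

**Lemma 1.** *Let $M_k$ be a square-integrable martingale with $M_0=0$ and predictable variation $V_k$. Then $\xi=\sup_k|M_k|/(1+V_k)^{3/4}$ satisfies $\mathbb E\xi^2\le32$.*

*Proof.* The martingale $M'_k=\sum_{i\le k}(M_i-M_{i-1})/(1+V_i)^{3/4}$ has predictable variation at most $2$. Doob's inequality gives $\mathbb E\sup_k|M'_k|^2\le8$, and summation by parts gives $\xi\le2\sup_k|M'_k|$. ∎

If $\mu$ has a density $f$, define
$$
H(x)=\int\big(\sqrt{f(t-x)}-\sqrt{f(t)}\big)^2dt.
$$
Let ${\rm TV}(\theta,\theta')$ be the supremum of $|\mathbb P_\theta(\mathcal A)-\mathbb P_{\theta'}(\mathcal A)|$ over events $\mathcal A$ determined by the infinite record.

**Lemma 2.** *Assume that $\mu$ has a density, and let $\Delta_k=(G_{\theta'}-G_\theta)u_k$. For $0<\epsilon<1$,*
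$$
{\rm TV}(\theta,\theta')\le\sqrt\epsilon+\mathbb P_\theta\Big(\sum_kH(\Delta_k)>\epsilon\Big).
$$

*Proof.* The input is the same function of the record under every plant, and $\Delta_k$ is $\mathcal H_{k-1}$-measurable. Let $\Delta'_k=\Delta_k$ while $\sum_{i\le k}H(\Delta_i)\le\epsilon$, and let $\Delta'_k=0$ afterward. Let $\mathbb Q$ be the law of the record when $y_k=G_\theta u_k+\Delta'_k+e_k$. It agrees with $\mathbb P_{\theta'}$ on $\mathcal E=\{\sum_kH(\Delta_k)\le\epsilon\}$.

Put $Y_k=\prod_{i\le k}\sqrt{f(e_i-\Delta'_i)/f(e_i)}$. Under $\mathbb P_\theta$, the process $Y_k/\prod_{i\le k}(1-H(\Delta'_i)/2)$ is a martingale with mean one. The Hellinger affinity $\mathbb EY_k$ is therefore at least $1-\epsilon/2$. Hence $\mathbb Q$ and $\mathbb P_\theta$ are within $\sqrt\epsilon$ in total variation on each $\mathcal H_k$, and thus on the infinite record. For every event $\mathcal A$,
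$$
\mathbb P_{\theta'}(\mathcal A)\ge\mathbb Q(\mathcal A\cap\mathcal E)\ge\mathbb P_\theta(\mathcal A)-\mathbb P_\theta(\mathcal E^c)-\sqrt\epsilon.\qquad∎
$$

### C. Smoothed Fisher Information

For $j\ge0$, let $h_j=2^{-j}$, and let $K_j(x)={\rm sech}^2(x/(2h_j))/(4h_j)$ be the logistic density of scale $h_j$. Define
$$
f_j=\mu*K_j,\qquad \rho_j=-f_j'/f_j,\qquad I_j=\int\rho_j^2f_j,
$$
$$
\psi_j=\rho_j*K_j,\qquad \kappa_j=\max\Big\{0,\,1-\frac{I_{j+1}}{16I_j}\Big\}.
$$
Thus $I_j$ is the Fisher information of the noise smoothed at scale $h_j$. The weight $\kappa_j$ discards scales at which this information changes abruptly.

**Definition 1.** The law $\mu$ is *$\beta$-smooth* if it has a density $f$ such that the unitary Fourier transform $\hat\chi$ of $\chi=\sqrt f$ satisfies
$$
\int|t|^{1/\beta}|\hat\chi(t)|^2dt<\infty.
$$

**Lemma 3.** *For all $j$, $|\rho_j|\le1/h_j$ and $0<I_0\le I_j\le4^j$. Moreover, the following hold.*

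*(a) For $|x|\le h_j$, the function $\Psi_j(x)=\mathbb E\psi_j(e_0+x)$ satisfies*
$$
|\Psi_j(x)-I_jx|\le x^2\sqrt{I_jI_{j+1}}/h_j,\qquad \mathbb E\psi_j(e_0+x)^2\le3I_j.
$$

*(b) If $\beta>1/2$ and $\mu$ is not $\beta$-smooth, then $\sum_j\kappa_jh_j^{2-1/\beta}I_j=\infty$.*

*Proof.* See Appendix A. ∎

## III. Identification Problem

An *estimator* is a sequence of measurable functions of finite initial segments of the record. It may use $n$, the nominal input, and the excitation law. The RLS covariance regulates the probe, but the RLS estimate need not be used.

**Problem 1.** Given $n$, $\beta$, $\mu$, and a multisine with $0\le\ell<n$ tones, decide whether some estimator converges almost surely to $\theta$ under (1)–(2) for every $\theta\in\Theta$.

The restriction $\ell<n$ selects the case in which probing is needed. With $n$ or more tones, the steady-state response already determines the plant.

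## IV. Limits of Self-Regulating Excitation

When the probing energy is infinite, it suffices to use the probe as an instrumental variable [7]. For $1\le m\le2n$, let the $m$th row of $\Gamma_k$ be $\sum_{i<k}d_i\phi_{i+m}^{\rm T}$, and let the $m$th entry of $Z_k$ be $\sum_{i<k}d_iy_{i+m}$. Define $\theta_k^{\rm IV}=\Gamma_k^{-1}Z_k$, or zero if $\Gamma_k$ is singular.

**Proposition 1.** *For every bounded nominal input and admissible amplitude,*
$$
\Gamma_k=E_kS+O\big((1+E_k)^{3/4}\big), \tag{5}
$$
*with a uniform constant. Moreover, $\theta_k^{\rm IV}\to\theta$ almost surely on $\{E_\infty=\infty\}$.*

*Proof.* See Appendix B. ∎

The next result shows what the covariance measures.

**Proposition 2.** *For every admissible amplitude, the following hold with uniform constants.*

*(a) For every bounded nominal input, $c(1+E_k)\le1/p_k\le C(1+k)$.*

*(b) For a multisine with $\ell<n/2$, $\ 1/p_k\asymp1+E_k$.*

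*(c) For a multisine with $n/2\le\ell<n$, $\ 1/p_k\asymp1+E_k+s^2k$.*

*Proof.* See Appendix C. ∎

Under (2), part (a) gives $p_k\to0$ and $\sigma_k\to0$, since a positive limit of $p_k$ would force $E_k\to\infty$. In part (c), however, the term $s^2k$ comes from the sensor noise. It gives $\sigma_k\asymp k^{-\beta}$, however little has been learned about the plant.

**Theorem 1.** *Consider (1)–(2) with a multisine having $0\le\ell<n$ tones, and the conditions*
$$
\text{(C1) }\ \ell\ge n/2,\qquad \text{(C2) }\ \beta>1/2,\qquad \text{(C3) }\ \mu\text{ is }\beta\text{-smooth}.
$$

*(a) Suppose that all three hold. Then, for every $\theta\in\Theta$, ${\rm TV}(\theta,\theta')\to0$ as $\theta'\to\theta$ in $\mathcal M(\theta)$. For every estimator, even one that knows $\mu$, the parameters at which it is consistent in probability form a set of Lebesgue measure zero.*

*(b) Suppose that at least one fails. Then an estimator that does not depend on $\mu$ converges almost surely to $\theta$ for every $\theta\in\Theta$. If $\beta\le1/2$, this holds for every bounded nominal input.*

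*Proof.* See Appendices D and E. ∎

The delicate case is the one in which only (C3) fails. The probing energy is then finite, so the information must come from the fine structure of the noise law. The estimator reads each stretch of the probe with a score $\psi_j$ whose scale is somewhat larger than the amplitude on that stretch. Lemma 3(b) ensures that the information collected over all scales diverges.

The following result quantifies the loss for small Gaussian noise.

**Theorem 2.** *Consider (1)–(2) with a multisine having $n/2\le\ell<n$ tones, $\beta>1/2$, and $\mu=\mathcal N(0,s^2)$. Fix $\theta\in\Theta$, and let $\delta_s=s^{1+1/(2\beta)}$.*

*(a) There is a deterministic $c_0>0$ with the following property. For every $s\in(0,1]$, there is $\theta'\in\mathcal M(\theta)$ with $\|\theta'-\theta\|=2c_0\delta_s$ such that every function of the infinite record, under at least one of $\theta$ and $\theta'$, has error at least $c_0\delta_s$ with probability at least $1/4$.*

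*(b) The ratio $\limsup_k\|\theta_k^{\rm IV}-\theta\|/\delta_s$ is bounded in probability as $s\to0$.*

*Proof.* See Appendix F. ∎

Replacing the power in (2) by another monotone function does not remove the obstruction.

**Corollary 1.** *Let the noise be Gaussian, and let $\sigma_k=\Phi(p_k)$, where $\Phi$ is positive and nondecreasing. If $\sum_k\Phi(1/k)^2=\infty$, then the probing energy is infinite for every bounded nominal input, including inputs that need no probing. Otherwise, the conclusions of Theorem 1(a) hold for every multisine with $n/2\le\ell<n$.*

*Proof.* See Appendix G. ∎

**Remark 1.** For multisines with $\ell<n$, the obstruction disappears if the covariance in (2) is formed from $[u_{k-1}\cdots u_{k-2n}]^{\rm T}$ in place of $\phi_k$. The proofs of Proposition 2(a) and (b) then apply, with $S$ replaced by the identity, and give $1/p_k\asymp1+E_k$. Hence $\sigma_k\to0$, $E_\infty=\infty$, and $\theta_k^{\rm IV}\to\theta$ for every $\beta>0$.

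## V. Examples

Both examples are analytic consequences of Section IV.

**Example 1.** *Effect of the noise distribution.* Let $n/2\le\ell<n$. If $\mu$ has finite Fisher information, then $\int t^2|\hat\chi|^2dt<\infty$, so $\mu$ is $\beta$-smooth for all $\beta>1/2$. For the uniform law on $[-a,a]$, $|\hat\chi(t)|^2$ is proportional to $\sin^2(at)/t^2$. For a centered gamma law of shape $\nu$, it is of order $|t|^{-\nu-1}$ at infinity. Theorem 1 gives the following ranges.

| Noise law | Problem 1 is solvable exactly when |
|---|---|
| Gaussian, Laplace, or any law with finite Fisher information | $\beta\le1/2$ |
| Uniform | $\beta\le1$ |
| Centered gamma of shape $0<\nu<2$ | $\beta\le1/\nu$ |
| Any law without a density | $\beta>0$ |

Every threshold in $[1/2,\infty]$ therefore occurs. ◇

**Example 2.** *Effect of the number of tones.* The first example of [4] uses $\beta=0.8$ and
$$
G(q)=\frac{0.5q^2-0.2q+0.1}{q^3-0.8q^2-0.03q+0.09},\qquad \bar u_k=\sin(0.3k)+\sin(0.75k+0.4).
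$$
The poles are $0.5$, $0.6$, and $-0.3$, and the zeros are $0.2\pm0.4\jmath$. Thus $\theta\in\Theta$, $n=3$, and $\ell=2$.

With a bounded probe and Gaussian sensor noise of any size, $p_k\asymp1/k$. Nevertheless, no estimator is consistent at both this plant and a sufficiently close, distinct member of the two-dimensional family $\mathcal M(\theta)$. For small $s$, the irreducible error is of order $s^{13/8}$.

If either tone is deleted, then $\ell<n/2$ and $\theta_k^{\rm IV}\to\theta$. Identification is therefore possible with zero, one, or three tones, and impossible with two. ◇

## VI. Conclusions

Under i.i.d. sensor noise, the RLS covariance can vanish while the plant remains unidentifiable. For multisine nominal inputs, this paper characterized exactly when covariance-regulated probing produces this outcome. With Gaussian noise and $n\ge2$, the law (2) permits identification for every bounded nominal input if and only if $\beta\le1/2$.

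For $\beta>1/2$ and noise that is not $\beta$-smooth, consistency was proved only for multisines, by an estimator that makes no attempt to converge quickly. Optimal rates and general nominal inputs in this regime are not settled here.

## Appendix: Proofs

### A. Proof of Lemma 3

Since $|K_j'|\le K_j/h_j$, it follows that $|\rho_j|\le1/h_j$, $0<I_j\le4^j$, and
$$
f_j(t-x)\le\exp(|x|/h_j)f_j(t). \tag{6}
$$
Let $L_j(x)={\rm sech}(x/h_j)/(\pi h_j)$. The characteristic functions of $K_j$ and $L_j$ are $\pi h_jt/\sinh(\pi h_jt)$ and ${\rm sech}(\pi h_jt/2)$. Hence $f_j=f_{j+1}*L_j$.

Because $|L_j'|\le L_j/h_j$, both $|f_j'|$ and $h_j|f_j''|$ are at most $|f_{j+1}'|*L_j$. The Cauchy–Schwarz inequality gives
$$
(|f_{j+1}'|*L_j)^2\le f_j\cdot\big((\rho_{j+1}^2f_{j+1})*L_j\big).
$$
Dividing by $f_j$ and integrating yields
$$
I_j\le I_{j+1},\qquad \int(f_j'')^2/f_j\le I_{j+1}/h_j^2. \tag{7}
$$

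*Part (a).* Since $K_j$ is even, $\Psi_j(x)=\int\rho_j(t)f_j(t-x)\,dt$. Thus $\Psi_j(0)=0$ and $\Psi_j'(0)=I_j$. For $|x|\le h_j$, Jensen's inequality and (6) give
$$
\mathbb E\psi_j(e_0+x)^2\le\int\rho_j(t)^2f_j(t-x)\,dt\le3I_j.
$$
The Cauchy–Schwarz inequality and (7) then give $|\Psi_j''(x)|\le\sqrt{3I_jI_{j+1}}/h_j$. Taylor's theorem proves (a).

*Part (b).* Put $\epsilon_j=h_j^{2-1/\beta}I_j$, and suppose that $\sum_j\kappa_j\epsilon_j<\infty$. It suffices to show that $\mu$ is $\beta$-smooth.

If $\kappa_j<1/2$, then $I_{j+1}>8I_j$, and so $\epsilon_{j+1}>2\epsilon_j$. Every run of such indices is finite because $I_j\le4^j$. The sum of $\epsilon_j$ over a maximal run is at most the term that follows the run. Therefore $\sum_j\epsilon_j\le4\sum_j\kappa_j\epsilon_j<\infty$.

Let $\chi_j=\sqrt{f_j}$, so that $\|\chi_j'\|_2^2=I_j/4$. Convexity of the squared Hellinger distance gives
$$
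\|\chi_j-\chi_{j+1}\|_2^2\le\int L_j(x)\|\chi_{j+1}(\cdot-x)-\chi_{j+1}\|_2^2\,dx\le Ch_{j+1}^2I_{j+1}.
$$
The sequence $h_j\sqrt{I_j}=2^{-j/(2\beta)}\sqrt{\epsilon_j}$ is summable, so $\chi_j$ converges in $L^2$ to some $\chi\ge0$. Since $f_j\,dx\to\mu$ weakly, $\mu$ has density $\chi^2$. Furthermore,
$$
\Big(\int_{|t|>2^j}|\hat\chi|^2\Big)^{1/2}\le\|\chi-\chi_j\|_2+h_j\|\chi_j'\|_2\le C\sum_{i\ge j}2^{-i/(2\beta)}\sqrt{\epsilon_i}.
$$
Summing over dyadic frequency bands and using Young's convolution inequality,
$$
\int_{|t|>1}|t|^{1/\beta}|\hat\chi|^2\le C\sum_j\Big(\sum_{i\ge j}2^{-(i-j)/(2\beta)}\sqrt{\epsilon_i}\Big)^2\le C\sum_i\epsilon_i<\infty.\qquad∎
$$

### B. Proof of Proposition 1

Let $W=\sup_{k\ge1}k^{-1}\sum_{i<k}\tilde e_i^2$, which is finite almost surely. Since $\sigma_i$ is nonincreasing, summation by parts gives $\sum_{i<k}\sigma_i^2\tilde e_{i-j}^2\le WE_k$ for $j\ge0$.

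Let $x_i$ be bounded and $\mathcal H_{i-1}$-measurable, and consider
$$
\sum_{i<k}d_ix_i,\qquad \sum_{i<k}(d_i^2-\sigma_i^2),\qquad \sum_{i<k}d_id_{i+j}\ \ (j\ge1),\qquad \sum_{i<k}d_i\tilde e_{i+j}\ \ (j\in\mathbb Z). \tag{8}
$$
For fixed $j$, each sum is a martingale in a suitably shifted filtration. Its predictable variation is at most a deterministic multiple of $(1+W)E_k$. By Lemma 1, each sum is $O((1+E_k)^{3/4})$ with a uniform constant.

Stability and boundedness of the input give
$$
y_{i+j}=\sum_{t=0}^{j-1}g_{j-t}d_{i+t}+e_{i+j}+x_i,
$$
where $x_i$ is bounded and $\mathcal H_{i-1}$-measurable, and the sum is empty for $j\le0$. Hence, up to errors $O((1+E_k)^{3/4})$,
$$
\sum_{i<k}d_iy_{i+j}=g_jE_k,\qquad \sum_{i<k}d_iu_{i+j}=\mathbf 1_{j=0}E_k.
$$
This proves (5), and shows that $\|\Gamma_k^{-1}\|\le C/E_k$ once $E_k\ge C$.

Since $y_k-\phi_k^{\rm T}\theta=A(z)e_k$,
$$
(Z_k-\Gamma_k\theta)_m=s\sum_{i<k}d_i\,A(z)\tilde e_{i+m}. \tag{9}
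$$
By the bound on (8), $\|\theta_k^{\rm IV}-\theta\|\le CsE_k^{-1/4}$ once $E_k\ge C$. ∎

### C. Proof of Proposition 2

Shifting $k$ by at most $4n$ changes each asserted bound by a bounded factor. Also, $1/p_k\ge1/p_0$.

*Part (a).* For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$
\|\Gamma_kv\|^2\le CE_k\sum_{i<k+2n}(v^{\rm T}\phi_i)^2.
$$
By (5), $1/p_{k+2n}\ge cE_k$ once $E_k\ge C$, which proves the lower bound. For the upper bound, test $P_k^{-1}$ on a coordinate of the bounded input.

*Part (b).* Since $2\ell+1\le n$, there is a vector $v$ with $\alpha=0$ and $\gamma=zD$. Then $v^{\rm T}\phi_i=zD(z)d_i$ for all large $i$, so $1/p_k\le C(1+E_k)$.

*Part (c).* Choose a unit vector $v$ such that $D$ divides $R_v$. The nominal contribution to $v^{\rm T}\phi_i$ in (3) decays geometrically. Stability then gives $1/p_k\le C(1+E_k+s^2k)$.

For the lower bound, part (a) reduces the problem to times at which
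$$
s^2k\ge C_1(1+E_k), \tag{10}
$$
where $C_1$ will be chosen large. At these times, both $k$ and $sk$ are large multiples of $1+E_k$. Fix any unit vector $v$, and distinguish two cases according to the coefficient norm $\|\alpha\|$.

First let $\|\alpha\|\le c_1\le1/2$. The polynomial $\gamma(z)/z$ is nonzero and has degree less than $2\ell$, so it cannot vanish at all roots of $D$. The limiting sample covariance of $n$ consecutive values of $\bar u$ is therefore positive definite. Since $v^{\rm T}\phi=\gamma\bar u+\gamma d-\alpha y$ and $\sum_{i<k}y_i^2\le Ck$,
$$
\Big(\sum_{i<k}(v^{\rm T}\phi_i)^2\Big)^{1/2}\ge c\sqrt k-C\sqrt{E_k}-Cc_1\sqrt k
$$
for large $k$. Choose $c_1$ small and then $C_1$ large. Under (10), the sum of squares is at least $ck$, and hence at least $cs^2k$.

Now let $\|\alpha\|>c_1$, and put
$$
\zeta_i=DA\,v^{\rm T}\phi_i=R_vD(\bar u_i+d_i)-s\,\alpha DA\,\tilde e_i.
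$$
Multiplication by $DA$ is injective, so some coefficient $(\alpha DA)_m$, with $m\le4n$, has magnitude at least $c$. The sequence $D\bar u$ has finite support, and $k^{-1}\sum_{i<k}\tilde e_i\tilde e_{i+j}\to\mathbf 1_{j=0}$ almost surely. Together with the bound on (8), this gives
$$
\sum_{i<k}\tilde e_i\zeta_{i+m}=-sk\big((\alpha DA)_m+o(1)\big)+O\big((1+E_k)^{3/4}\big),
$$
uniformly in $v$. The $o(1)$ term is bounded by a null sequence that depends only on $\tilde e$.

For $C_1$ large, the magnitude of this sum is at least $csk$. The Cauchy–Schwarz inequality gives $\sum_{i<k+4n}\zeta_i^2\ge cs^2k$. Since $DA$ is a fixed polynomial, $\sum_{i<k+4n}(v^{\rm T}\phi_i)^2\ge cs^2k$ as well.

Both cases yield $1/p_{k+4n}\ge cs^2k$. For $s\le1$, every random constant above is controlled by $\tilde e$ and by finitely many variables $\xi$ from Lemma 1. The constants are therefore uniform. ∎

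### D. Proof of Theorem 1(a)

Let $\theta'=\theta+v\in\mathcal M(\theta)$ be close to $\theta$. By (3),
$$
\Delta_k=\frac{R_v/D}{A(A+\alpha)}\,(D\bar u_k+Dd_k).
$$
The coefficients of $R_v/D$ are $O(\|v\|)$, and $D\bar u$ has finite support. The impulse response of $1/(A(A+\alpha))$ decays geometrically, uniformly for small $v$. Under $\mathbb P_\theta$, Proposition 2(c) gives $|d_k|\le C(k+1)^{-\beta}$. Consequently,
$$
|\Delta_k|\le C\|v\|(k+1)^{-\beta},\qquad \sum_k\Delta_k^2\le C\|v\|^2(1+E_\infty). \tag{11}
$$
The second bound holds for every admissible amplitude, with a deterministic constant independent of $s$.

Plancherel's theorem gives $H(x)\le\int\min\{4,x^2t^2\}|\hat\chi(t)|^2dt$. Since $\beta>1/2$,
$$
\sum_{k\ge1}\min\{4,x^2k^{-2\beta}\}\le\int_0^\infty\min\{4,x^2t^{-2\beta}\}\,dt=C_\beta|x|^{1/\beta}
$$
with $C_\beta<\infty$. Therefore
$$
\sum_kH(\Delta_k)\le C\|v\|^{1/\beta}\int|t|^{1/\beta}|\hat\chi(t)|^2dt.
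$$
The right side tends to zero almost surely as $v\to0$. Lemma 2 shows that ${\rm TV}(\theta,\theta')\to0$.

Fix an estimator, and let $\mathcal C$ be the Borel set of parameters at which it is consistent in probability. Distinct points of $\mathcal C$ have total variation distance one. Hence every point of $\mathcal C\cap\mathcal M(\theta)$ is isolated in that set, and the set is countable.

The sets $\mathcal M(\theta)$ are the fibers of the smooth map from $\theta$ to the frequency responses at $\omega_1,\dots,\omega_\ell$. The derivative of this map in direction $v$ evaluates $R_v/A^2$ at these frequencies. It is onto, because $R_v$ ranges over the span of $z,\dots,z^{2n}$. In suitable local coordinates the fibers are thus parallel planes of dimension $2(n-\ell)>0$. By Fubini's theorem, $\mathcal C$ has measure zero. ∎

### E. Proof of Theorem 1(b)

If $\beta\le1/2$, then Proposition 2(a) gives $\sigma_k^2\ge c(1+k)^{-2\beta}$, so $E_\infty=\infty$. If $\ell<n/2$, then Proposition 2(b) and $p_k\to0$ give $E_\infty=\infty$. Proposition 1 settles both cases.

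It remains to treat the case in which (C1) and (C2) hold and (C3) fails. Then $\sigma_k\asymp k^{-\beta}$. Let $\tau_k\in\mathbb R^{2\ell}$ list the values $\sin\omega_ik$ and $\cos\omega_ik$, and let $\eta^{\rm T}\tau_k$ be the steady-state response to $\bar u$. By stability,
$$
y_k-\eta^{\rm T}\tau_k=e_k+x_k,\qquad x_k=O(k^{-\beta}), \tag{12}
$$
where $x_k$ is $\mathcal H_{k-1}$-measurable.

Divide time into the blocks $\mathcal T_i=\{k:2^{i/\beta}\le k<2^{(i+1)/\beta}\}$. For large $i$,
$$
\sigma_k\asymp h_i\ \ (k\in\mathcal T_i),\qquad \sum_{k\in\mathcal T_i}\sigma_k^2\asymp h_i^{2-1/\beta}. \tag{13}
$$

*Step 1: the estimator.* Given $T$ samples, let $J=\lfloor\sqrt{\log\log T}\rfloor$. For an integer $r\ge0$ and $1\le m\le2n$, define
$$
\Lambda=\sum_{j\le J}\kappa_jh_j^{2-1/\beta}I_j,\qquad
Q=\sum_{j\le J}\kappa_jI_j\sum_{k\in\mathcal T_{j+r}}\sigma_k^2,
$$
$$
N_m=\sum_{j\le J}\kappa_j\sum_{k\in\mathcal T_{j+r}}d_k\,\psi_j(y_{k+m}-\eta^{\rm T}\tau_{k+m}).
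$$
Let $\hat\eta=\frac2T\sum_{k<T}\tau_ky_k$, and let $\hat\mu$ be the empirical law of $y_k-\hat\eta^{\rm T}\tau_k$ for $k<T$. In this proof, a hat means that $(\eta,\mu)$ is replaced by $(\hat\eta,\hat\mu)$. Choose
$$
r=\big\lfloor\tfrac14\log_2(1+\hat\Lambda)\big\rfloor,\qquad \hat g_m=\hat N_m/\hat Q,
$$
and obtain the estimate of $\theta$ from (4). Return zero if any step is undefined or needs unavailable data. Since (4) is continuous at the true impulse response, it suffices to prove $\hat g_m\to g_m$.

*Step 2: substituting $\hat\eta$ and $\hat\mu$ is harmless.* The matrix $\frac2T\sum_{k<T}\tau_k\tau_k^{\rm T}$ differs from the identity by $O(1/T)$. Lemma 1 and (12) thus give $\hat\eta-\eta=O(T^{-1/4})$.

Let $\mu_T$ be the empirical law of $e_0,\dots,e_{T-1}$, and let $W_1$ denote the $L^1$ distance between distribution functions. By (12), $W_1(\hat\mu,\mu_T)=O(T^{-1/4})$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the distribution functions of $\mu_T$ and $\mu$ differ somewhere by more than $t$ with probability at most $2\exp(-2Tt^2)$. Their difference is therefore $O(T^{-2/5})$ almost surely. Using this bound on $[-T^{1/5},T^{1/5}]$ and second moments outside that interval gives
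$$
W_1(\hat\mu,\mu)=O(T^{-1/5}).
$$

It follows that $\hat f_j-f_j$ and $\hat f_j'-f_j'$ are $O(h_j^{-3}T^{-1/5})$ in both $L^1$ and $L^\infty$. Now use $|\rho_j|,|\hat\rho_j|\le1/h_j$ in the identities
$$
\hat\rho_j^2\hat f_j-\rho_j^2f_j=-(\hat\rho_j+\rho_j)(\hat f_j'-f_j')-\rho_j\hat\rho_j(\hat f_j-f_j),
$$
$$
f_j(\hat\rho_j-\rho_j)=\hat\rho_j(f_j-\hat f_j)+f_j'-\hat f_j'.
$$
The first gives $|\hat I_j-I_j|\le Ch_j^{-5}T^{-1/5}$.

For the second, note that $\mu([-2s,2s])\ge3/4$, so $f_j(t)\ge c\exp(-(|t|+2s)/h_j)$. Taking the geometric mean of the resulting bound and $2/h_j$ gives
$$
|\hat\rho_j(t)-\rho_j(t)|\le Ch_j^{-3}T^{-1/10}\exp\Big(\frac{|t|+2s}{2h_j}\Big).
$$
The same bound holds for $|\hat\psi_j(t)-\psi_j(t)|$, because $\int K_j(x)\exp(|x|/(2h_j))\,dx\le4$. In addition, $|\psi_j'|\le h_j^{-2}$.

Since $\hat I_j\le4^j$, the offset satisfies $r\le CJ$. Also $|e_k|\le C(k+1)$. Thus every time index, inverse scale, and argument of $\psi_j$ that occurs in Step 1 has magnitude at most $\exp(CJ)$. Using $I_j\ge I_0>0$ to control $\hat\kappa_j-\kappa_j$, it follows that, for large $T$,
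$$
|\hat\Lambda-\Lambda|+|\hat Q-Q|+|\hat N_m-N_m|\le T^{-1/10}\exp(\exp(CJ))\to0. \tag{14}
$$
Here hatted and unhatted quantities use the same $r$.

By Lemma 3(b), $\Lambda\to\infty$. Hence $r\to\infty$, and $16^r\le2\Lambda$ for large $T$. By (13),
$$
Q\ge c\,4^{-r}\Lambda\ge c\,4^r. \tag{15}
$$

*Step 3: $N_m/Q\to g_m$.* With $x=x_{k+m}$, split each score as
$$
\psi_j(e_{k+m}+x)=I_jx+[\Psi_j(x)-I_jx]+[\psi_j(e_{k+m}+x)-\Psi_j(x)]. \tag{16}
$$

For the first term, write $x_{k+m}=\sum_{t=0}^{m-1}g_{m-t}d_{k+t}+x_k^\circ$, where $x_k^\circ$ is $\mathcal H_{k-1}$-measurable and $O(k^{-\beta})$. The sequence $4^i(d_kx_{k+m}-g_m\sigma_k^2)$, with $k\in\mathcal T_i$, is a sum of $m+1$ martingale difference sequences with conditional variances at most $C$. By Lemma 1, its partial sums up to time $t$ are $O(t^{3/4})$. Its sum over $\mathcal T_i$ is therefore $o(2^{i/\beta})$. By (13),
$$
\sum_{k\in\mathcal T_i}d_kx_{k+m}=(g_m+o(1))\sum_{k\in\mathcal T_i}\sigma_k^2\qquad(i\to\infty).
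$$
All blocks used have $i\ge r$. The first term of (16) thus contributes $(g_m+o(1))Q$ to $N_m$.

On $\mathcal T_{j+r}$, one has $|x_{k+m}|\le C\sigma_k\le C2^{-r}h_j$, which is at most $h_j$ for large $r$. If $\kappa_j>0$, then $I_{j+1}<16I_j$. Lemma 3(a) then bounds the second term of (16) by $C2^{-r}I_j\sigma_k$. Its contribution is $O(2^{-r}Q)$.

For each fixed $r$, the contributions of the third term form a martingale indexed by $k$ and adapted to $\mathcal H_{k+m}$. Let $\xi_r$ be the associated variable in Lemma 1. The Chebyshev inequality and the Borel–Cantelli lemma give $\xi_r\le r$ for all large $r$. This bound therefore also applies to the data-dependent choice of $r$.

By Lemma 3(a), for large $r$ the predictable variation of this martingale at the end of $\mathcal T_{J+r}$ is at most $CQ$. Its contribution is at most $CrQ^{3/4}$, which is $o(Q)$ by (15).

Thus $N_m/Q\to g_m$ almost surely, and (14)–(15) give $\hat g_m\to g_m$. ∎

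### F. Proof of Theorem 2

Let $X=s^{-1/\beta}\ge1$, so that $X^{-2\beta}=s^2$. Comparison with an integral gives $\sum_{k\ge0}(X+s^2k)^{-2\beta}\asymp X$. By Proposition 2(c),
$$
\sigma_k^2\asymp(1+E_k+s^2k)^{-2\beta}.
$$
The terms $\sigma_k^2$ with $E_k\le X$ sum to at most $X+\sigma_0^2$, and the remaining terms sum to at most $CX$. Conversely, if $E_\infty\le X$, then $E_\infty\ge c\sum_k(2X+s^2k)^{-2\beta}\ge cX$. Hence, with uniform constants,
$$
E_\infty\asymp s^{-1/\beta}. \tag{17}
$$

*Part (a).* Gaussian noise satisfies $H(x)\le x^2/(4s^2)$. Take $\theta'\in\mathcal M(\theta)$ at distance $2c_0\delta_s$ from $\theta$, with $c_0$ small. By (11) and (17), $\sum_kH(\Delta_k)\le Cc_0^2$, where $C$ is uniform.

Choose $c_0$ so that $\mathbb P_\theta(Cc_0^2>1/16)\le1/4$ for all $s\le1$. Lemma 2 with $\epsilon=1/16$ gives ${\rm TV}(\theta,\theta')\le1/2$. Suppose that an estimate has distance less than $c_0\delta_s$ from $\theta$ with $\mathbb P_\theta$-probability greater than $3/4$. The same event has $\mathbb P_{\theta'}$-probability greater than $1/4$, and on it the distance to $\theta'$ exceeds $c_0\delta_s$.

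*Part (b).* By (17), the predictable variations of the martingales $\sum_{i<k}d_i\tilde e_{i+j}$, divided by $X$, are bounded in probability. Stop each martingale before its predictable variation exceeds a large multiple of $X$, and apply Doob's inequality. This shows that its supremum, divided by $\sqrt X$, is bounded in probability.

By (5) and (17), with probability tending to one as $s\to0$, $\|\Gamma_k^{-1}\|\le C/X$ for all large $k$. Equation (9) then bounds the limiting error, in probability, by a multiple of $s/\sqrt X=\delta_s$. ∎

### G. Proof of Corollary 1

The amplitude is admissible. By monotonicity of $\Phi$, convergence of $\sum_k\Phi(a/k)^2$ does not depend on $a>0$.

If the series diverges, Proposition 2(a) gives $E_\infty=\infty$. If it converges and $n/2\le\ell<n$, Proposition 2(c) gives $E_\infty<\infty$ almost surely. The second bound in (11) and $H(x)\le x^2/(4s^2)$ then give $\sum_kH(\Delta_k)\le C\|v\|^2$. The rest of Appendix D applies unchanged. ∎
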